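\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{definition}{\indent Definition}
\newtheorem{assumption}{\indent Assumption}
\theoremstyle{definition}
\newtheorem{remark}{\indent Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pj}{\boldsymbol{P}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\nm}[1]{\|#1\|_{L^2}}

\begin{document}
\title{Short Proofs of Truthfulness and Convergence in Distributed Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Egerstedt, and Wang introduced a noise-injected algorithm for distributed aggregative optimization and showed that an agent can lower its expected loss by at most a constant $\eta$ through misreporting. Their proof passes through joint differential privacy. We prove this theorem in a few lines, with a smaller $\eta$ and without any privacy argument. We also give a short proof of their convergence rates, in which three successive scalar estimates replace a coupled analysis of the tracking errors. The strongly convex and general convex rates are obtained in full, under weaker conditions. The nonconvex statement is false as printed because it overlooks the constraints. We give a counterexample and prove the same rate for the gradient mapping.
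\end{abstract}

\section{Introduction}
In aggregative optimization~\cite{LXH}, each of $m$ networked agents has a loss that depends on its own decision and on an average formed by the whole network. The agents jointly solve
\begin{equation}
\min_{x\in\X}F(x)=\sum_{i=1}^{m}f_i(x^i,\phi(x)),\quad
\phi(x)=\frac1m\sum_{i=1}^{m}g_i(x^i),\label{primal}
\end{equation}
where $x=\col(x^1,\dots,x^m)$ and $\X=\prod_i\X_i$. Only agent $i$ knows $(f_i,g_i,\X_i)$, so it may run the algorithm on false data in the hope of lowering its true loss.

Joint differential privacy (JDP) was introduced in~\cite{KPRU} to limit such gains. It was later applied to electric-vehicle charging~\cite{HTP}, separable convex programs~\cite{HHRW}, and cloud-based optimization~\cite{HE}, each time with a central coordinator. Chen, Egerstedt, and Wang~\cite{CEW} proposed a fully distributed algorithm for~\eqref{primal}. Their main result~\cite[Theorem~2]{CEW} is that, over any horizon, finite or infinite, the gain from misreporting is at most
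\begin{equation}
\eta=(L_{f,1}+L_{f,2}L_g)D_{\X}+2\epsilon D_f.\label{eta}
\end{equation}
Here $L_{f,1},L_{f,2},L_g$ are Lipschitz constants, $D_{\X}$ is the diameter of $\X$, $D_f$ is the maximum of the $|f_i|$ over $\X$, and $\epsilon>0$ is the privacy budget of the algorithm. The proof needs sensitivity estimates for two tracking variables, composition of Laplace mechanisms, and post-processing. A second theorem~\cite[Theorem~1]{CEW} gives convergence rates and rests on ten lemmas. The later work~\cite{CW} studies payments in a different model. We know of no other proof of either theorem.

In this paper, we prove the truthfulness theorem directly. Since the convergence theorem accounts for most of the technical work in~\cite{CEW}, we treat it as well. No lemma of~\cite{CEW} is assumed. The contributions are the following:
\begin{itemize}
\item We prove~\eqref{eta} with the term $2\epsilon D_f$ deleted (Theorem~\ref{T2}). A bound of the form ``Lipschitz constant times diameter'' is applied to an agent's own decision in~\cite[Lemma~8]{HE} and in~\cite{CEW}. We observe that the first term of~\eqref{eta} is already large enough to cover the decisions of all other agents, which is the part for which JDP was used.

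\item We obtain the strongly convex and general convex rates of~\cite{CEW} from three scalar recursions (Theorem~\ref{T1}). The point is to bound the length of a step first, after which no error estimate feeds back into an earlier one. This order of argument is familiar from distributed subgradient~\cite{NO} and projection-free~\cite{WY} methods. We show that it remains available for the noisy trackers of~\cite{CEW}.

\item We show that the nonconvex claim~\cite[Theorem~1(iii)]{CEW} fails as printed, and we prove it with the gradient mapping in place of the gradient.
\end{itemize}

Sec.~\ref{S2} states the assumptions and Sec.~\ref{S3} recalls the algorithm. Sec.~\ref{S4} treats convergence. Sec.~\ref{S5} proves the truthfulness theorem and is independent of Sec.~\ref{S4}. Sec.~\ref{S6} concludes.

\textit{Notations:} The norm $\|\cdot\|$ is Euclidean, $\nm{Z}=(\E\|Z\|^2)^{1/2}$, and $\Pj_S$ is the projection onto a closed convex set $S$. Dropping an agent superscript means stacking over agents, and $m\times m$ matrices act blockwise on stacked vectors. We set $J=\frac1m\boldsymbol{1}\boldsymbol{1}^{\top}$ and $\Pi=I-J$. The partial gradients of $f_i$ are $\nabla_1f_i$ and $\nabla_2f_i$. Throughout, $\tau=t+1$, and $a_t\lesssim b_t$ means $a_t\le Cb_t$ for all $t$, with a deterministic $C$ independent of $t$.

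\section{Preliminaries and Problem Statement}\label{S2}
\subsection{Distributed aggregative optimization}
We work under the two assumptions of~\cite{CEW}.

\begin{assumption}\label{A1}
Each $\X_i$ is nonempty, convex, and compact. The function $f_i(x,\psi)$ is $L_{f,1}$-Lipschitz in $x$ and $L_{f,2}$-Lipschitz in $\psi\in\mathbb{R}^d$, and the $\mathbb{R}^d$-valued function $g_i$ is $L_g$-Lipschitz. These constants bound the corresponding gradients, and $\nabla f_i$ and $\nabla g_i$ are Lipschitz.
\end{assumption}

\begin{assumption}\label{A2}
The agents communicate over a connected undirected graph with symmetric weight matrix $W$. For $j\ne i$, $w_{ij}$ is positive on edges and zero otherwise, and $w_{ii}=-\sum_{j\ne i}w_{ij}$. The eigenvalues of $W$ satisfy $-1<\delta_m\le\dots\le\delta_2<\delta_1=0$.
\end{assumption}

The $i$th block of $\nabla F(x)$ is
\begin{equation}
\nabla_1f_i(x^i,\phi(x))+\nabla g_i(x^i)\frac1m\sum_{j=1}^m\nabla_2f_j(x^j,\phi(x)).\label{grad}
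\end{equation}
This is a sum of products of bounded Lipschitz maps. Hence $\nabla F$ is bounded and $L$-Lipschitz on $\X$ for some $L>0$. We write $x^*$ for a minimizer of $F$ on $\X$.

\subsection{Truthfulness}
Two problems $\mathcal P$ and $\mathcal P'$ satisfying Assumption~\ref{A1} are \emph{adjacent} if they differ in the data $(f_k,g_k,\X_k)$ of a single agent $k$. Let $x_T$ and $x'_T$ be the outputs on $\mathcal P$ and $\mathcal P'$ after $T$ iterations, placed on one probability space in any way. For $T=\infty$ they are the limits of the iterates. Both are evaluated by the true loss $\ell_i(x)=f_i(x^i,\phi(x))$ of $\mathcal P$, and so must lie in its domain.

\begin{definition}[{\cite[Definition~2]{CEW}}]
An algorithm is $\eta$-truthful at horizon $T$ if $\E[\ell_i(x_T)]\le\E[\ell_i(x'_T)]+\eta$ for every agent $i$ and every adjacent pair.
\end{definition}

In~\cite{CEW}, decisions are taken to remain in $\X$ under misreporting. The proof of Theorem~2 there starts from this, in the form
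\begin{equation}
\E\|x_T^j-x_T'^{\,j}\|\le D_{\X}\quad\text{for all }j.\label{feas}
\end{equation}
We adopt the same convention. It is automatic for $j\ne k$. For $j=k$ it holds whenever $\X'_k\subseteq\X_k$, whatever functions are reported. Remark~\ref{Rfeas} shows that the theorem of~\cite{CEW} is false if it is dropped.

\section{The Algorithm}\label{S3}
The algorithm of~\cite{CEW} uses the sequences
\[
\lambda_t=\frac{\lambda_0}{\tau^{u}},\quad
\alpha_t=\frac{\alpha_0}{\tau^{v}},\quad
\gamma_{t,1}=\frac{\gamma_1}{\tau^{w_1}},\quad
\gamma_{t,2}=\frac{\gamma_2}{\tau^{w_2}},
\]
with all constants and exponents positive. Let $\Omega_t$ be the closed ball about the origin of radius\footnote{The notation paragraph of~\cite{CEW} says ``diameter'', but the proofs there use this number as the radius.} $R_t=(1+\sum_{p<t}\gamma_{p,1})L_{f,2}$. Starting from $x_0^i\in\X_i$, $\psi_0^i=g_i(x_0^i)$, and $y_0^i=\nabla_2f_i(x_0^i,\psi_0^i)$, agent $i$ computes
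\begin{align}
y_{t+1}^i&=(1+w_{ii})y_t^i+\textstyle\sum_{j\ne i}w_{ij}\Pj_{\Omega_t}(y_t^j+\zeta_t^j)\nonumber\\
&\quad+\gamma_{t,1}\nabla_2f_i(x_t^i,\psi_t^i),\label{y}\\
q_t^i&=\nabla_1f_i(x_t^i,\psi_t^i)+\nabla g_i(x_t^i)\frac{y_{t+1}^i-y_t^i}{\gamma_{t,1}},\label{q}\\
x_{t+1}^i&=\Pj_{\X_i}(x_t^i-\lambda_tq_t^i),\label{x}\\
\psi_{t+1}^i&=(1-\alpha_t+\gamma_{t,2}w_{ii})\psi_t^i+\gamma_{t,2}\textstyle\sum_{j\ne i}w_{ij}(\psi_t^j+\xi_t^j)\nonumber\\
&\quad+g_i(x_{t+1}^i)-(1-\alpha_t)g_i(x_t^i).\label{psi}
\end{align}
The use of increments of a cumulative tracker in~\eqref{q} follows~\cite{Pu}. The Laplace noises $\zeta_t$ and $\xi_t$ have mean zero, are independent across iterations, and satisfy
\[
\nm{\zeta_t}\lesssim\tau^{-\varsigma_\zeta},\qquad \nm{\xi_t}\lesssim\tau^{-\varsigma_\xi},
\]
where $\varsigma_\zeta$ and $\varsigma_\xi$ are the smallest decay exponents among the agents. We use nothing else about their distributions.

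The following fact is also Lemma~1 of~\cite{CEW}.

\begin{lemma}\label{L1}
Under Assumptions~\ref{A1} and~\ref{A2}, $y_t^i\in\Omega_t$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
We have $\|y_0^i\|\le R_0$. Symmetry of $W$ gives $w_{ii}\ge\delta_m>-1$. So, by induction, \eqref{y} is a convex combination of points of $\Omega_t$ plus a vector of norm at most $\gamma_{t,1}L_{f,2}=R_{t+1}-R_t$.
\end{proof}

\section{Convergence Rate Analysis}\label{S4}
All rates are governed by the single exponent
\begin{equation}
b=\min\Big\{u-w_2,\ v-w_2,\ \varsigma_\zeta-w_1,\ \varsigma_\xi+w_2-\frac v2\Big\}.\label{b}
\end{equation}
The next lemma says that~\eqref{x} is projected gradient descent with an error of order $\tau^{-b}$.

\begin{lemma}\label{L2}
Under Assumptions~\ref{A1} and~\ref{A2}, if $u,v<1$ and $b>0$, then $\Delta_t=q_t-\nabla F(x_t)$ satisfies $\nm{\Delta_t}\lesssim\tau^{-b}$.
\end{lemma}
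\begin{proof}
See Appendix~B.
\end{proof}

In the nonconvex case we measure stationarity by the gradient mapping
\[
G_t=\lambda_t^{-1}\big(x_t-\Pj_{\X}(x_t-\lambda_t\nabla F(x_t))\big).
\]
It equals $\nabla F(x_t)$ whenever the exact gradient step stays in $\X$.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $u,v<1$.

(i) If $F$ is strongly convex and $b>0$, then
\[
\E\|x_T-x^*\|^2=\mathcal O(T^{-2b}).
\]

(ii) If $F$ is convex and $b>1-u$, then
\[
\frac{\sum_{t=0}^T\lambda_t\E[F(x_t)-F(x^*)]}{\sum_{t=0}^T\lambda_t}=\mathcal O(T^{-(1-u)}).
\]

(iii) If $b>(1-u)/2$, then, with no convexity assumption,
\[
\frac{\sum_{t=0}^T\lambda_t\E\|G_t\|^2}{\sum_{t=0}^T\lambda_t}=\mathcal O(T^{-(1-u)}).
\]
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

\begin{remark}
Put $c=0$, $1-u$, and $(1-u)/2$ in the three parts, respectively. The hypotheses of~\cite[Theorem~1]{CEW} include $u,v<1$ and
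\begin{gather*}
u>c+w_2,\qquad v>c+w_2,\\
\varsigma_\zeta>c+\max\{w_1,w_2/2\},\qquad \varsigma_\xi>c+v/2-w_2,
\end{gather*}
which imply $b>c$. The exponent obtained there in part~(i) is $\min\{2b,\,2\varsigma_\zeta-w_2\}\le2b$. Thus (i) and (ii) contain the corresponding statements of~\cite{CEW}. They hold for all positive $\lambda_0,\alpha_0,\gamma_1,\gamma_2$.
\end{remark}

\begin{remark}
Part~(iii) is stated in~\cite{CEW} with $\nabla F(x_t)$ in place of $G_t$, and that statement is false. Take $\X_i=[0,1]$, $g_i=0$, and $f_i(x,\psi)=2x+\sin x$. Assumption~\ref{A1} holds and $F$ is nonconvex, but $\|\nabla F\|^2\ge4m$ everywhere on $\X$. The proof in~\cite{CEW} omits the projection when it estimates $\langle\nabla F(x_t),x_{t+1}-x_t\rangle$.
\end{remark}

\section{Truthfulness Analysis}\label{S5}
\subsection{Truthfulness guarantee}
We now prove the main theorem. The hypotheses of~\cite[Theorem~2]{CEW} include $w_1>1+\hat\varsigma_\zeta$ and $u>1+w_1+w_2+\hat\varsigma_\xi$, where $\hat\varsigma_\zeta,\hat\varsigma_\xi>0$ are the largest noise exponents. They therefore imply the conditions below.

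\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $T$ be finite, or let $T=\infty$ with $w_1>1$ and $u>w_1+1$. Then, for every adjacent pair and every agent $i$,
\begin{multline}
\big|\E[\ell_i(x_T)]-\E[\ell_i(x'_T)]\big|\\
\le(L_{f,1}+L_{f,2}L_g)\max_j\E\|x_T^j-x_T'^{\,j}\|.\label{main}
\end{multline}
In particular, under the convention~\eqref{feas}, the algorithm is $\eta$-truthful with $\eta$ given by~\eqref{eta} for every $\epsilon\ge0$.
\end{theorem}
\begin{proof}
For any $x$ and $x'$, the Lipschitz bounds give
\begin{align*}
|\ell_i(x)-\ell_i(x')|&\le L_{f,1}\|x^i-x'^{\,i}\|+L_{f,2}\|\phi(x)-\phi(x')\|\\
&\le L_{f,1}\|x^i-x'^{\,i}\|+\frac{L_{f,2}L_g}{m}\sum_{j=1}^m\|x^j-x'^{\,j}\|.
\end{align*}
Taking expectations at $(x_T,x'_T)$ proves~\eqref{main}. The last assertion follows from~\eqref{feas} and $2\epsilon D_f\ge0$.

It remains to check that the outputs exist when $T=\infty$. Since $w_1>1$, the radii $R_t$ are bounded, and hence so is $y_t$ by Lemma~\ref{L1}. Then~\eqref{q} and~\eqref{x} give $\|x_{t+1}-x_t\|\le\lambda_t\|q_t\|\lesssim\tau^{w_1-u}$, which is summable. So $x_t$ converges in $\X$ on every sample path. The same argument applies to $\mathcal P'$.
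\end{proof}

\begin{remark}\label{Rfeas}
The convention~\eqref{feas} is needed in~\cite{CEW} just as it is here. Take $\X_j=[0,\kappa]$, $f_j(x,\psi)=x$, $g_j=0$, and $x_0=0$, with all Lipschitz constants set to $1$. The truthful output is $0$. If agent~$1$ reports $\X'_1=[-1,\kappa]$, it gains at least $\min\{\lambda_0,1\}$ at every horizon. On the other hand, $D_{\X}=\sqrt m\,\kappa$, $D_f=\kappa$, and the budget $\epsilon$ of~\cite[Lemma~4]{CEW} does not involve $\kappa$. Hence~\eqref{eta} tends to zero with $\kappa$. Inequality~\eqref{main} remains valid for such reports.
\end{remark}

\begin{remark}
For finite $T$, the proof applies to every algorithm with feasible outputs. So the value~\eqref{eta} does not by itself show that noise discourages misreporting. The JDP property~\cite[Lemma~4]{CEW} is a separate assertion, which we neither use nor reprove.
\end{remark}

\subsection{Accuracy in the truthful regime}
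Under the stepsizes of its truthfulness theorem, \cite[Theorem~3]{CEW} bounds $\E\|x_T-x^*\|^2$, and the weighted averages of $\E[F(x_t)-F(x^*)]$ and $\E\|\nabla F(x_t)\|^2$, by a problem-dependent constant plus $\mathcal O(\eta^{-2})$. Bounds of this form also follow from feasibility. With $B=\max_{\X}\|\nabla F\|$, the three quantities are at most $D_{\X}^2$, $BD_{\X}$, and $B^2$, uniformly in $T$ and in the noise level.

\section{Conclusions}\label{S6}
The truthfulness theorem of~\cite{CEW} follows from Lipschitz continuity and compactness, and it holds without its privacy term. The convergence rates follow from one estimate on the gradient error together with the standard analysis of projected gradient descent. In the nonconvex case the gradient must be replaced by the gradient mapping. A guarantee that reflects the benefit of the injected noise would have to be smaller than the first term of~\eqref{eta}.

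\section*{Appendix}
\subsection{An auxiliary lemma}
The following is a form of Chung's lemma~\cite{Chung}.

\begin{lemma}\label{L3}
Let $0\le a<1$, $c,C>0$, and $k\in\mathbb R$. If the real numbers $r_t\ge0$ satisfy $r_{t+1}\le(1-c\tau^{-a})r_t+C\tau^{-a-k}$ for all large $t$, then $r_t\lesssim\tau^{-k}$.
\end{lemma}
\begin{proof}
We may assume $c\le1$. Since $a<1$, we have $(1-\frac c2\tau^{-a})\tau^{-k}\le(\tau+1)^{-k}$ for large $t$. Let both inequalities hold for $t\ge t_0$, and choose $K\ge2C/c$ with $r_t\le K\tau^{-k}$ for $t\le t_0$. This bound propagates, because it gives $r_{t+1}\le K(1-\frac c2\tau^{-a})\tau^{-k}\le K(\tau+1)^{-k}$.
\end{proof}

\subsection{Proof of Lemma~\ref{L2}}
Let $A$ be the off-diagonal part of $W$, and let $\delta=|\delta_2|$. We have $WJ=JW=0$, so $W$ maps into the range $V$ of $\Pi$. On $V$, the matrix $I+W$ has norm $1-\delta$. The vectors
\begin{gather*}
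\bg_t=\col(g_i(x_t^i)),\qquad h_t=\col(\nabla_2f_i(x_t^i,\psi_t^i)),\\
h_t^*=\col(\nabla_2f_i(x_t^i,\phi(x_t)))
\end{gather*}
are uniformly bounded, and every iterate has a finite second moment. Note also that $b>0$ forces $w_2<u<1$, and that $b<u$.

Put $e_t^j=\Pj_{\Omega_t}(y_t^j+\zeta_t^j)-y_t^j$. Lemma~\ref{L1} and nonexpansiveness give $\|e_t\|\le\|\zeta_t\|$. So~\eqref{y} reads
\begin{equation}
y_{t+1}-y_t=Wy_t+Ae_t+\gamma_{t,1}h_t,\quad \nm{e_t}\lesssim\gamma_{t,1}\tau^{-b}.\label{ycomp}
\end{equation}

\textit{Step 1: the length of a step.} Multiplying~\eqref{ycomp} by $W$ gives
\[
Wy_{t+1}=(I+W)Wy_t+W(Ae_t+\gamma_{t,1}h_t),
\]
and the last term is $\mathcal O(\gamma_{t,1})$ in $L^2$. Since $Wy_t\in V$, Lemma~\ref{L3} with $a=0$ yields $\nm{Wy_t}\lesssim\gamma_{t,1}$. Then $\nm{y_{t+1}-y_t}\lesssim\gamma_{t,1}$ by~\eqref{ycomp}, and~\eqref{q} and~\eqref{x} give
\begin{equation}
\nm{q_t}\lesssim1,\qquad\nm{x_{t+1}-x_t}\lesssim\lambda_t.\label{step}
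\end{equation}

\textit{Step 2: tracking the aggregate.} Let $\theta_t=\psi_t-J\bg_t$, so that $\theta_t^i=\psi_t^i-\phi(x_t)$. With $M_t=(1-\alpha_t)I+\gamma_{t,2}W$, update~\eqref{psi} becomes
\[
\theta_{t+1}=M_t\theta_t+\Pi\big(\bg_{t+1}-(1-\alpha_t)\bg_t\big)+\gamma_{t,2}A\xi_t.
\]
For large $t$ we have $\alpha_t+\gamma_{t,2}\le1$. Then $M_t$ has norm at most $1-\alpha_t$, and its norm on $V$ is at most $1-\delta\gamma_{t,2}$. By linearity, $\theta_t=\theta_t^{\rm d}+\theta_t^{\rm n}$, where $\theta^{\rm d}$ starts from $\theta_0=\Pi\bg_0$ and is driven by the middle term, while $\theta^{\rm n}$ starts from $0$ and is driven by the noise term.

The part $\theta_t^{\rm d}$ stays in $V$. By~\eqref{step}, its input has $L^2$ norm $\lesssim\lambda_t+\alpha_t\lesssim\tau^{-w_2-b}$. Lemma~\ref{L3} with $a=w_2$ gives $\nm{\theta_t^{\rm d}}\lesssim\tau^{-b}$.

The part $\theta_t^{\rm n}$ is a deterministic linear function of $\xi_0,\dots,\xi_{t-1}$, so it is uncorrelated with $\xi_t$. Hence, for large $t$,
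\[
\nm{\theta_{t+1}^{\rm n}}^2\le(1-\alpha_t)\nm{\theta_t^{\rm n}}^2+\gamma_{t,2}^2\nm{A\xi_t}^2.
\]
The last term is $\lesssim\tau^{-2w_2-2\varsigma_\xi}\le\tau^{-v-2b}$. Lemma~\ref{L3} with $a=v$ gives $\nm{\theta_t^{\rm n}}^2\lesssim\tau^{-2b}$. Altogether,
\begin{equation}
\nm{\theta_t}\lesssim\tau^{-b}.\label{theta}
\end{equation}

\textit{Step 3: tracking the gradient.} Put
\[
p_t=Wy_t+\gamma_{t,1}\Pi h_t^*,\qquad \nu_t=Ae_t+\gamma_{t,1}(h_t-h_t^*).
\]
Then $p_t\in V$, and $\nm{\nu_t}\lesssim\gamma_{t,1}\tau^{-b}$ by~\eqref{ycomp} and~\eqref{theta}. Equation~\eqref{ycomp} can be written as
\begin{equation}
y_{t+1}-y_t=\gamma_{t,1}Jh_t^*+p_t+\nu_t.\label{incr}
\end{equation}
Multiplying by $W$ and using $WJ=0$, we obtain
\[
p_{t+1}=(I+W)p_t+W\nu_t+\Pi(\gamma_{t+1,1}h_{t+1}^*-\gamma_{t,1}h_t^*).
\]
The vector $h_t^*$ is a bounded Lipschitz function of $x_t$, and $|\gamma_{t+1,1}-\gamma_{t,1}|\lesssim\gamma_{t,1}/\tau$. By~\eqref{step}, the last term therefore has $L^2$ norm $\lesssim\gamma_{t,1}(\lambda_t+1/\tau)\lesssim\gamma_{t,1}\tau^{-b}$. Lemma~\ref{L3} with $a=0$ gives $\nm{p_t}\lesssim\gamma_{t,1}\tau^{-b}$.

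Finally, inserting~\eqref{incr} into~\eqref{q} and comparing with~\eqref{grad} yields
\[
\nm{\Delta_t}\lesssim\nm{\theta_t}+\nm{p_t+\nu_t}/\gamma_{t,1}\lesssim\tau^{-b}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{T1}}
Lemma~\ref{L2} applies in all three cases. What remains are the usual arguments for inexact projected gradient steps; compare~\cite{SLB} for the convex cases and~\cite{GLZ} for the nonconvex one. Since $\sum_{t=0}^T\lambda_t\ge\lambda_0(T+1)^{1-u}$, in (ii) and (iii) it suffices to bound the numerators uniformly in $T$.

(i) Let $\mu$ be the modulus of strong convexity. For large $t$, the map $x\mapsto x-\lambda_t\nabla F(x)$ is Lipschitz on $\X$ with constant $(1-2\mu\lambda_t+L^2\lambda_t^2)^{1/2}\le1-\mu\lambda_t/2$. Optimality gives $x^*=\Pj_{\X}(x^*-\lambda_t\nabla F(x^*))$, so
\[
\nm{x_{t+1}-x^*}\le(1-\mu\lambda_t/2)\nm{x_t-x^*}+\lambda_t\nm{\Delta_t}.
\]
Lemma~\ref{L3} with $a=u$ gives $\nm{x_t-x^*}\lesssim\tau^{-b}$.

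(ii) Expanding $\|x_{t+1}-x^*\|^2\le\|x_t-\lambda_tq_t-x^*\|^2$ and using convexity, we get
\begin{multline*}
2\lambda_t\big(F(x_t)-F(x^*)\big)\le\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2\\
+2D_{\X}\lambda_t\|\Delta_t\|+\lambda_t^2\|q_t\|^2.
\end{multline*}
Take expectations and sum over $t$. The first two terms on the right telescope. The last two are summable by Lemma~\ref{L2} and~\eqref{step}, because $2u>u+b>1$.

(iii) Let $s_t=(x_t-x_{t+1})/\lambda_t$. The projection inequality gives $\langle q_t,s_t\rangle\ge\|s_t\|^2$. Once $L\lambda_t\le1/2$, smoothness of $F$ implies
\begin{align*}
F(x_{t+1})-F(x_t)&\le-\lambda_t\langle q_t-\Delta_t,s_t\rangle+\tfrac L2\lambda_t^2\|s_t\|^2\\
&\le-\tfrac14\lambda_t\|s_t\|^2+\tfrac12\lambda_t\|\Delta_t\|^2.
\end{align*}
The function $F$ is bounded on $\X$, and $\sum_t\lambda_t\E\|\Delta_t\|^2<\infty$ because $u+2b>1$. Hence $\sum_t\lambda_t\E\|s_t\|^2<\infty$. Nonexpansiveness gives $\|G_t-s_t\|\le\|\Delta_t\|$, so $\sum_t\lambda_t\E\|G_t\|^2<\infty$ as well.\hfill$\square$

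\end{document}
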